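\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\oo}{\bar o}
\newcommand{\OO}{\bar O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\BB}{\mathbb B}
\newcommand{\pl}{\mathrm{pl}}
\newcommand{\bias}{\mathrm{bias}}

\title{Exact second-order bias of shape-restricted additive Cox regression, and the failure of bootstrap and jackknife corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In shape-restricted additive Cox regression (SR-Cox), simulations show little bias in the linear coefficients when the nonparametric components are convex or concave. They show a visible bias when a component is only monotone, and bootstrap or jackknife corrections have been recommended for that case. First-order theory cannot explain the difference, because the estimator is efficient in both cases. In this paper we determine the second-order term of the estimator, for any combination of monotone, convex and concave components and with no bound on the fitted functions. The term is an explicit constant times $n^{-2/3}$ if some component is only monotone, and an explicit constant times $n^{-4/5}$ otherwise. It gives the leading bias and the leading error of one-sided likelihood ratio tests. We then prove that both recommended corrections fail. In the two cases, the bootstrap finds only 59\% and 74\% of the bias, and the jackknife leaves on average one third and one fifth of it. A rescaled correction, free of tuning parameters, removes the whole term.
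\end{abstract}

\section{Introduction}

Shape restrictions let a regression effect be nonlinear without requiring a bandwidth or a set of knots. Mammen and Yu (2007) studied additive models with monotone components. Chen and Samworth (2016) treated generalized additive models with nine types of shapes and computed the estimator by an active-set algorithm. For survival data, Chung et al.\ (2018) maximized the partial likelihood over a monotone covariate effect. Deng et al.\ (2021) brought all nine shapes to the additive Cox model, under the name SR-Cox, and established consistency over a bounded parameter space.

The main finding of Deng et al.\ (2021) is empirical. Under convex or concave restrictions, the linear coefficients were about as accurate as in a correctly specified parametric model. Under monotone restrictions they were biased, as Qin et al.\ (2021) had also observed, and the jackknife or the bootstrap was advised. Lang, Liu and Qin (2024) later obtained convergence rates, asymptotic normality and semiparametric efficiency. Their limit distribution is the same for all shapes, so it does not account for this finding.

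General higher-order theory gives upper bounds. When a nuisance function is estimated at rate $n^{-\rho}$, $1/4<\rho<1/2$, Cheng and Kosorok (2008) bounded the remainder of the efficient linear approximation by $O_P(n^{-2\rho})$ under high-level conditions, and conjectured that this order is sharp. Exact terms of order $n^{-2/3}$ are known for the distance between a cumulative sum process and its concave majorant (Durot and Tocquet, 2003; Kulikov and Lopuha\"a, 2008). Those results use the explicit form of a single monotone fit. No such form is available for convex fits, additive fits or the partial likelihood.

In this paper we find the second-order term of SR-Cox. There are two main results.
\begin{itemize}
\item The estimator equals its efficient linear approximation plus $\cB n^{-2/3}$ or $\cB n^{-4/5}$, up to a smaller remainder, and the vector $\cB$ is explicit. Hence the order in the bound of Cheng and Kosorok is attained in this model, although the rescaled term tends to a constant and not to a nondegenerate random variable.
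\item The bootstrap and the delete-one jackknife are inconsistent for this term. Each recovers a fraction of it that depends only on the imposed shapes. Dividing the bootstrap estimate by its fraction gives a valid correction.
\end{itemize}
The proof uses no pointwise limit theory. We compute the limit of the maximal value of a one-dimensional problem by superadditivity, and obtain the required functionals of the fit by differentiating that limit. Both devices are familiar from the study of free energies in statistical mechanics.

Section 2 describes the model and the assumptions. Section 3 states the expansion, and Section 4 treats resampling. Section 5 evaluates the bias in two examples. Section 6 contains concluding remarks. The proofs are in the Appendix.

\section{Shape-restricted additive Cox regression model}

\subsection{Shapes and estimator}

We observe $n$ independent copies $O_i$ of $O=(T,\Delta,Z,X)$. Here $T=\min(\tilde T,\tilde C)$ and $\Delta=1\{\tilde T\le\tilde C\}$, where $\tilde T$ is the failure time and $\tilde C$ the censoring time. Given $Z\in\mathbb R^p$ and $X\in[0,1]^d$, the cumulative hazard of $\tilde T$ is
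\[
\Lambda_0(t)e^{\eta_0},\qquad \eta_0=Z^\top\beta_0+\sum_{j=1}^d r_{0j}(X_j).
\]
Linear effects are included in $Z$. Each of the $d\ge1$ other components is assigned a shape from Table 1, which determines its order $k_j$. We call the shapes in the last row \emph{combined}.

\begin{table}[h]
\caption{Imposed shapes and their orders}
\centering
\begin{tabular}{lc}
\hline
Shape & $k_j$\\ \hline
Increasing; decreasing & 1\\
Convex; concave & 2\\
Convex or concave, and also increasing or decreasing & 2\\ \hline
\end{tabular}
\end{table}

Let $\cR_j$ be the cone of real functions on $[0,1]$ with the assigned shape. We take them right-continuous if $k_j=1$ and Lipschitz if $k_j=2$, with no bound on their values or slopes. With $\eta_i=Z_i^\top\beta+\sum_jr_j(X_{ij})$, the normalized log partial likelihood is
\begin{equation}\label{pl}
\ell_n(\beta,r)=\frac1n\sum_{i=1}^n\Delta_i\Big\{\eta_i-\log\sum_{l=1}^n1\{T_l\ge T_i\}e^{\eta_l}\Big\}.
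\end{equation}
An \emph{SR-Cox estimator} is any measurable $(\hat\beta,\hat r)$ that comes within $n^{-2}$ of the supremum of $\ell_n$ over $\Theta\times\prod_j\cR_j$, where $\Theta\subset\mathbb R^p$ is compact. This is the problem solved by the active-set algorithm when all order statistics are candidate knots. A tolerance is needed because the supremum is often not attained. For example, an increasing component diverges to $-\infty$ at the smallest covariate value if that subject is censored after the first failure.

\subsection{Efficient score and assumptions}

Let $\alpha,h_1,\dots,h_d$ minimize $E\,\Delta|Z-\alpha(T)-\sum_jh_j(X_j)|^2$. Put $\tilde Z(t)=Z-\alpha(t)-\sum_jh_j(X_j)$ and
\[
V=e^{\eta_0}\int_0^T\tilde Z(t)\,d\Lambda_0(t),\qquad S=\Delta\tilde Z(T)-V,\qquad I=E\,\Delta\tilde Z(T)\tilde Z(T)^\top .
\]
Then $S$ is the efficient score and $I=ESS^\top$ is the information (Huang, 1999).

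\medskip\noindent{\bf Assumptions.}

A1). $\tilde T$ and $\tilde C$ are independent given $(Z,X)$. For some $\tau$ we have $\tilde C\le\tau$, and $P(\tilde C=\tau\mid Z,X)$ is bounded away from zero. The function $\Lambda_0$ is continuous and $0<\Lambda_0(\tau)<\infty$.

A2). $Z$ is bounded, $X$ has a density on $[0,1]^d$ bounded away from zero and infinity, and $\beta_0$ is interior to $\Theta$.

A3). $r_{0j}\in\cR_j\cap C^{k_j}[0,1]$, and $r_{0j}^{(k_j)}$ has no zero. For a combined shape, $r_{0j}'$ has no zero either.

A4). $h_j\in C^{k_j}[0,1]$, and $I$ is nonsingular.

\medskip
These are close to the conditions used by Lang, Liu and Qin (2024) for first-order efficiency. The function $h_j(x)$ is a conditional mean given $X_j=x$ and $\Delta=1$. It is therefore smooth as in A4 when the conditional density of the other variables has $k_j$ bounded continuous derivatives in $x$.

\section{Second-order expansion of the linear coefficients}

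Throughout,
\[
k=\min_jk_j,\qquad \gamma=\frac{2k}{2k+1}.
\]
Thus $\gamma=2/3$ if some component is only monotone, and $\gamma=4/5$ otherwise.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-m})$ for every $m$. We write $R_n=\OO(a_n)$ if $|R_n|\le Ca_n$ w.o.p.\ for some constant $C$, and $R_n=\oo(a_n)$ if this holds for every $C>0$.

\subsection{Two universal constants}

Let $\cP_L$ be the set of right-continuous functions $G$ on $\mathbb R$ that vanish outside $[0,L]$ and satisfy $G^{(k)}\ge-1$ as distributions. The measure $G^{(k)}$ has total mass zero, so its total variation is at most $2L$. The members of $\cP_L$ therefore have uniformly bounded variation. With $\BB$ a standard Brownian motion, define
\[
\Psi_k(L)=E\sup_{G\in\cP_L}\Big\{\int G\,d\BB-\frac12\int G^2\Big\}.
\]

\begin{proposition}\label{const}
For $k=1,2$, the limit $c_k=\lim_{L\to\infty}\Psi_k(L)/L$ exists, and $0<c_k<\infty$. Moreover $c_1=E\max_{t\in\mathbb R}\{\BB(t)-t^2/2\}$.
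\end{proposition}

The last expectation equals $0.99619\ldots$ (Janson, Louchard and Martin-L\"of, 2010).

\subsection{The expansion}

Let $p_j$ be the density of $X_j$, and let $A=e^{\eta_0}\Lambda_0(T)$. Define
\[
w_j(x)=p_j(x)E(\Delta\mid X_j=x),\qquad b_j(x)=E\{A\tilde Z(T)\mid\Delta=1,X_j=x\}.
\]
If $k_j=k$, put
\[
\nu_j(x)=2\gamma c_k\big\{w_j(x)\,r_{0j}^{(k)}(x)^2\big\}^{1/(2k+1)},
\]
and otherwise put $\nu_j=0$.

\begin{theorem}\label{main}
Under A1--A4, every SR-Cox estimator satisfies
\[
\hat\beta-\beta_0=\frac1n\sum_{i=1}^nI^{-1}S_i+n^{-\gamma}\cB+\oo(n^{-\gamma}),
\]
where
\begin{equation}\label{B}
\cB=I^{-1}\sum_{j:\,k_j=k}\int_0^1\Big\{b_j(x)-\frac{h_j^{(k)}(x)}{2k\,r_{0j}^{(k)}(x)}\Big\}\nu_j(x)\,dx .
\end{equation}
\end{theorem}

Formula \eqref{B} has a simple reading. By \eqref{limits} below, $n^{1-\gamma}\nu_j$ is the density of the covariance between the martingale residuals and the $j$th fitted component. It is thus a density of degrees of freedom. In Gaussian shape-restricted regression, such a covariance counts the active knots on average (Meyer and Woodroofe, 2000).

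Each degree of freedom contributes two terms to the bias. The term $b_j$ is the usual cost of fitting one more nuisance parameter. The other term comes from the constraint. Moving $\beta$ by $u$ moves the best-fitting component to about $r_{0j}-u^\top h_j$, which changes its slope or curvature. The likelihood favors the direction that leaves more room to fit noise.

\subsection{Consequences for inference}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\pl(\beta)=\sup_r\ell_n(\beta,r)$.

\begin{corollary}\label{cor}
Assume A1--A4.
\begin{enumerate}
\item[(a)] $\bias_n:=E\hat\beta-\beta_0=n^{-\gamma}\cB+o(n^{-\gamma})$.
\item[(b)] For $a\ne0$ and $s^2=a^\top I^{-1}a$, uniformly in $y$,
\[
P\Big\{\frac{\sqrt n\,a^\top(\hat\beta-\beta_0)}{s}\le y\Big\}=\Phi(y)-n^{1/2-\gamma}\,\frac{a^\top\cB}{s}\,\phi(y)+o(n^{1/2-\gamma}).
\]
\item[(c)] If $p=1$, the signed square root of $2n\{\max_\Theta\pl-\pl(\beta_0)\}$ has the same expansion, with $a=1$.
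\item[(d)] Suppose $\cB\ne0$, and let $\hat\beta_{\rm av}$ be the average of the estimators from $m=m_n$ independent samples of size $n$. Then $\sqrt{mn}(\hat\beta_{\rm av}-\beta_0)\to N(0,I^{-1})$ in distribution if and only if $m=o(n^{2\gamma-1})$.
\end{enumerate}
\end{corollary}

When $a^\top\cB\ne0$, the error of the normal approximation has exact order $n^{-1/6}$ or $n^{-3/10}$. Adding a correct convexity or concavity restriction to each monotone component leaves the limit distribution unchanged. It does, however, reduce the order of the bias and of this error by the factor $n^{2/15}$.

\section{Bias correction by resampling}

Let $\hat\beta^*$ be the estimator computed from $n$ subjects drawn with replacement, with ties handled by \eqref{pl} as it stands. Let $E^*$ denote expectation given the data. The jackknife estimator is $n\hat\beta-\frac{n-1}{n}\sum_i\hat\beta_{(-i)}$, where $\hat\beta_{(-i)}$ omits subject $i$. Denote its bias by $\bias_n^J$.

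\begin{theorem}\label{resample}
Assume A1--A4.
\begin{enumerate}
\item[(a)] The bootstrap estimate of the bias satisfies
\[
E^*\hat\beta^*-\hat\beta=(2^\gamma-1)\,n^{-\gamma}\cB+\oo(n^{-\gamma}).
\]
\item[(b)] The jackknife satisfies
\[
\frac1n\sum_{m=n+1}^{2n}\bias^J_m=\frac1{2k+1}\cdot\frac1n\sum_{m=n+1}^{2n}\bias_m+o(n^{-\gamma}).
\]
In particular, its bias is not $o(n^{-\gamma})$ if $\cB\ne0$.
\item[(c)] Let $\bar\beta$ be either $E^*\hat\beta^*$ or the average of the estimators from the two halves of the sample. Then $\hat\beta_c=\hat\beta-(\bar\beta-\hat\beta)/(2^\gamma-1)$ satisfies
\[
\hat\beta_c-\beta_0=\frac1n\sum_{i=1}^nI^{-1}S_i+\oo(n^{-\gamma}).
\]
Parts (a) and (b) of Corollary \ref{cor} hold for $\hat\beta_c$ with $\cB$ replaced by zero.
\end{enumerate}
\end{theorem}

The reason for (a) is that resampling doubles the variance of the noise, while the bias grows only like the power $\gamma$ of that variance. The same superposition of two noises underlies the pointwise failure of the bootstrap for the Grenander estimator (Kosorok, 2008; Sen, Banerjee and Woodroofe, 2010). The correction in (c) is a generalized jackknife in the sense of Schucany, Gray and Owen (1971). It needs only $\gamma$, which is known from the imposed shapes. Table 2 summarizes the results.

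\begin{table}[h]
\caption{Second-order behavior of SR-Cox when $\cB\ne0$}
\centering
\begin{tabular}{lcc}
\hline
 & $k=1$ & $k=2$\\ \hline
Order of the bias & $n^{-2/3}$ & $n^{-4/5}$\\
Order of the one-sided size error & $n^{-1/6}$ & $n^{-3/10}$\\
Share of the bias left by the bootstrap & $2-2^{2/3}\approx0.41$ & $2-2^{4/5}\approx0.26$\\
Average share left by the jackknife & $1/3$ & $1/5$\\
Number of samples that can be averaged & $o(n^{1/3})$ & $o(n^{3/5})$\\ \hline
\end{tabular}
\end{table}

\section{Analytical illustrations}

The following examples show that $\cB$ is nonzero in ordinary situations. In both, $p=d=1$, A1--A3 hold, and we drop the index $j$.

\subsection{A confounded exposure with no effect}

Let $\beta_0=0$ and $Z=r_0(X)+\varepsilon$, where $\varepsilon$ is bounded, centered, nondegenerate and independent of $(X,\tilde C)$. Then $h=r_0$, $\tilde Z=\varepsilon$ and $b=0$. Hence
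\[
\cB=-\frac1{2kI}\int_0^1\nu<0
\]
for every shape in Table 1. The one-sided likelihood ratio test declares a protective effect too often, by an amount of exact order $n^{1/2-\gamma}$.

\subsection{A randomized treatment with rare events}

Let $Z$ be nondegenerate and independent of $X$. Take $\beta_0\ne0$, $\tilde C=1$ and $\Lambda_0(t)=\theta t$, with $\theta$ small. Then $E(Z\mid X,T,\Delta=1)=m(\theta Te^{r_0(X)})$, where
\[
m(y)=\frac{E\,Z\exp(\beta_0Z-ye^{\beta_0Z})}{E\exp(\beta_0Z-ye^{\beta_0Z})}.
\]
The number $\varsigma=-m'(0)$ is a covariance of $Z$ and $e^{\beta_0Z}$ under a tilted law, so it has the sign of $\beta_0$.

Given $X=x$ and $\Delta=1$, the density of $T$ is $1+O(\theta)$, and its first $k$ derivatives in $x$ are $O(\theta)$. We may normalize $\alpha$ so that $\alpha=m(0)+O(\theta)$ in $L_2$. The equation $h(x)=E\{m(\theta Te^{r_0(x)})-\alpha(T)\mid X=x,\Delta=1\}$ then gives A4 and
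\[
h^{(k)}=-\tfrac12\theta\varsigma\,(e^{r_0})^{(k)}+O(\theta^2),\qquad b=\tfrac12\theta\varsigma\,e^{r_0}+O(\theta^2).
\]
Up to $O(\theta^2)$, the expression in braces in \eqref{B} is $\frac34\theta\varsigma e^{r_0}$ if $k=1$, and $\frac18\theta\varsigma e^{r_0}\{5+(r_0')^2/r_0''\}$ if $k=2$. For small $\theta$, both monotone and convex adjustment therefore exaggerate the treatment effect.

\section{Concluding remarks}

The advantage of convex and concave restrictions reported by Deng et al.\ (2021) has an exact asymptotic counterpart: the bias has order $n^{-4/5}$ instead of $n^{-2/3}$. In both cases it exceeds the parametric order $n^{-1}$. The bootstrap and the jackknife are calibrated for that parametric order, which is why they need rescaling.

The theorems concern bounded covariates, strictly monotone or strictly curved components, and the full set of candidate knots. They do not cover a fixed grid of quantile knots, which adds an approximation error that need not vanish. We have not evaluated $c_2$ numerically, and the correction does not require it. Nor have we proved that $n^{1-\gamma}\int\nu_j$ is the asymptotic number of knots retained by the algorithm. That interpretation is not used in the proofs.

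\section{Appendix}

\subsection*{Notation}

To cover the bootstrap, we count subject $i$ exactly $W_i$ times in the sums in \eqref{pl}. The $W_i$ are either all equal to one, or are independent Poisson variables with mean one, independent of the data. Put $\omega=EW_1^2\in\{1,2\}$ and $\Pn\varphi=n^{-1}\sum_iW_i\varphi(O_i)$. We shall prove that, uniformly over all maximizers up to $n^{-2}$,
\begin{equation}\label{goal}
\hat\beta-\beta_0=I^{-1}\Pn S+\omega^\gamma n^{-\gamma}\cB+\oo(n^{-\gamma}).
\end{equation}
Outer probabilities are used where needed. Set
\[
\lambda=n^{-1/(2k+1)},\qquad\delta=\lambda^k,\qquad\epsilon_n=n^{-1/2}\log n .
\]
Then $\delta^2=n^{-\gamma}=1/(n\lambda)$ and $\delta^2\ll\epsilon_n\ll\delta$.

We write $u=\beta-\beta_0$, $g_j=r_j-r_{0j}$, and
\[
f=Z^\top u+\sum_jg_j(X_j),\qquad q=e^f-1.
\]
\emph{We always take $|u|\le n^{-9/20}$}, so that $|u|=o(\delta)$. The norm $\|\cdot\|$ is that of $L_2[0,1]$, and $\|g\|^2=\sum_j\|g_j\|^2$. For a constant $D_0$, let
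\[
\cG_j=\{g\in\cR_j-r_{0j}:\|g\|_\infty\le D_0\}.
\]
For $K\ge1$, let $\cF_K$ be the set of $f$ with $g_j\in\cG_j$ and $\|g\|\le K\delta$. Lemmas \ref{emp}--\ref{rate} hold for every fixed $D_0>0$. Its value is chosen in Lemma \ref{clip}.

Let $Y(t)=1\{T\ge t\}$, $N(t)=\Delta1\{T\le t\}$ and $M(t)=N(t)-e^{\eta_0}\Lambda_0(T\wedge t)$. Put $M=M(\tau)=\Delta-A$, $\mu(t)=PN(t)$ and $\mu_n(t)=\Pn N(t)$. For a function $v$ of the covariates, let
\[
E_tv=\frac{P\,Y(t)e^{\eta_0}v}{P\,Y(t)e^{\eta_0}},\quad S_v=\int(v-E_tv)\,dM(t),\quad V_v=e^{\eta_0}\int_0^T(v-E_tv)\,d\Lambda_0(t),
\]
and define $E_{n,t}$ with $\Pn$ in place of $P$. The log partial likelihood ratio and its derivative in the direction $v$ are
\[
\cL_n(f)=\Pn\Delta f-\int\log E_{n,t}e^f\,d\mu_n,\qquad U_n(f;v)=\Pn\Delta v-\int\frac{E_{n,t}(ve^f)}{E_{n,t}e^f}\,d\mu_n .
\]
Let $\cL$ be the population version of $\cL_n$. Both are concave and are unchanged when a constant is added to $f$.

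With $Z^*=Z-\sum_jh_j(X_j)$ we have $\alpha(t)=E_tZ^*$, $S=S_{Z^*}$ and $V=V_{Z^*}$. The normal equations and the martingale property give
\begin{equation}\label{ident}
\begin{gathered}
E(V\mid X_j)=0,\qquad EVZ^\top=I,\qquad E(MV\mid X_j)=-b_j(X_j)E(\Delta\mid X_j),\\
E(M^2\mid X_j)=E(A\mid X_j)=E(\Delta\mid X_j).
\end{gathered}
\end{equation}
The third identity uses $E\{MY(t)\mid Z,X\}=-e^{\eta_0}\Lambda_0(t)E\{Y(t)\mid Z,X\}$.

\subsection*{Empirical process bounds}

Uniformly bounded monotone functions on $[0,1]$ have $L_2$ bracketing entropy $O(y^{-1})$ at scale $y$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Uniformly bounded convex functions have bracketing entropy $O(y^{-1/2})$ (Doss and Wellner, 2016).

Consider a class with supremum norms at most $m$ and $L_2(P)$ norms at most $s$. Suppose its bracketing entropy is at most $\mathcal Es/y$ for $y\le s$, where $\mathcal E\ge\log^2n$. Then
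\begin{equation}\label{max}
\sup_\varphi|(\Pn-P)\varphi|=\OO\big(s\sqrt{\mathcal E/n}+m\,\mathcal En^{-1}\log n\big).
\end{equation}
To see this, truncate the weights at $\log n$. This changes none of them w.o.p., and changes their mean by less than any power of $n$. Lemma 3.4.2 of van der Vaart and Wellner (1996) bounds the expected supremum by $C\{Jn^{-1/2}+J^2m\log n/(s^2n)\}$, where the bracketing integral $J$ is at most $Cs\sqrt{\mathcal E}$. By Talagrand's inequality (Bousquet, 2002), the supremum exceeds twice its mean by more than $C\{s\sqrt{x/n}+mx\log n/n\}$ with probability at most $e^{-x}$. Take $x=\log^2n$.

In particular, $\Pn-P=\OO(\epsilon_n)$ uniformly over the bounded classes used below, which are formed from $f$, $g_j$, $Y(t)$, $N(t)$ and $1\{X_j\le x\}$ by fixed Lipschitz operations.

For $g\in\cG_j$ put $G(y)=g(\lambda y)/\delta$. The intervals $[i,i+1)$ with $1\le i\le\lfloor1/\lambda\rfloor-2$, and their images under $y\mapsto\lambda y$, are called \emph{cells}. Their union is the \emph{core}. Put $m_i=1+\|G\|_{L_2[i-1,i+2]}$. For a suitable sign and a constant $C$, the function $\pm G(y)+C(y-i)^{k_j}$ is monotone or convex on $[i-1,i+2]$. Hence on cell $i$,
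\begin{equation}\label{local}
\sup|G|+\text{variation of }G\le Cm_i,\qquad\text{and }\ \sup|G'|\le Cm_i\ \text{ if }k_j=2.
\end{equation}
If $\|g\|\le K\delta$, then $\lambda\sum_im_i^2\le8K^2$, and so
\begin{equation}\label{core}
|g|\le CK\lambda^{1/2}\quad\text{on the core}.
\end{equation}

\begin{lemma}\label{emp}
Let $\xi$ be a fixed bounded function of $O$. The following hold uniformly on $\cF_K$.
\begin{enumerate}
\item[(a)] $(\Pn-P)\xi(q-f)=\oo(\delta^2)$ and $(\Pn-P)\xi g_jq=\oo(\delta^2)$.
\item[(b)] Suppose $E(\xi\mid X_j)=0$. Consider functions $\chi:[0,1]\to[0,1]$ that equal one off the core, have variation at most two on each cell, and vanish on all but at most $\theta/\lambda$ cells. Uniformly in such $\chi$,
\[
|\Pn\xi\chi g_j|\le CK\theta^{1/4}\delta^2+\oo(\delta^2),
\]
where $C$ does not depend on $K$ or $\theta$. If $k_j>k$, then also $\Pn\xi g_j=\oo(\delta^2)$.
\end{enumerate}
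\end{lemma}

\begin{proof}
Split the event that some coordinate of $X$ is off the core into $2d$ pieces. On each piece, one coordinate lies in an interval of length at most $2\lambda$. Rescale that interval and use the bounded density of $X$. The functions $\xi(q-f)$, $\xi g_jq$ and $\xi g_j$, restricted to the piece, then have entropy at most $C(\lambda^{1/2}/y)^{1/k}$. Inequality \eqref{max} with $m=C$, $s=C\delta$ and $\mathcal E=C\lambda^{-1+1/(2k)}$ shows that these pieces contribute $\oo(\delta^2)$ to $\Pn-P$.

On the remaining event, \eqref{core} lets us apply \eqref{max} to the functions in (a) with $m=C\lambda$, $s=C\lambda^{1/2}\delta$ and $\mathcal E=C\lambda^{-1-1/(2k)}$. This again gives $\oo(\delta^2)$ and proves (a). The last claim in (b) follows from \eqref{max} with $s=C\delta$, $\mathcal E=C\delta^{-1/2}$ and $\delta=n^{-1/3}$.

For the first claim in (b), the part where $X_j$ is off the core has mean zero and is $\oo(\delta^2)$ as above. Define
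\[
\BB_n(y)=(n/\lambda)^{1/2}\,\Pn\xi1\{X_j\le\lambda y\},\qquad\text{so that}\quad\Pn\xi g=\delta^2\lambda\int G\,d\BB_n .
\]
We may assume that the sample size is Poisson with mean $n$. Indeed, it then equals $n$ with probability at least $cn^{-1/2}$, so statements that hold w.o.p.\ transfer back.

Now $\BB_n$ is a centered process with independent increments. Its unit increments have bounded cumulants of every order, because $n\lambda\to\infty$. By Doob's inequality, the independent variables $\zeta_i=\sup_{0\le y\le1}|\BB_n(i+y)-\BB_n(i)|$ have bounded moments of every order. Rosenthal's inequality gives $\lambda\sum_i\zeta_i^4=\OO(1)$.

Integrate by parts on each cell where $\chi\not\equiv0$, and use \eqref{local} and H\"older's inequality. The core contributes at most
\[
C\delta^2\lambda\sum_{i:\,\chi\not\equiv0}\zeta_im_i\le C\delta^2\theta^{1/4}\Big(\lambda\sum_i\zeta_i^4\Big)^{1/4}\Big(\lambda\sum_im_i^2\Big)^{1/2}.\qedhere
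\]
\end{proof}

\subsection*{The one-dimensional problem}

\begin{proof}[Proof of Proposition \ref{const}]
Placing a member of $\cP_L$ next to a member of $\cP_{L'}$ gives a member of $\cP_{L+L'}$. So $\Psi_k$ is nonnegative and superadditive, and $\Psi_k(L)/L$ converges to its supremum. Testing with $\pm\varepsilon G$, for a smooth $G$ and small $\varepsilon$, shows that $c_k>0$. Finiteness is shown in the proof of Lemma \ref{value}.

For $k=1$, membership in $\cP_L$ means that $G(y)+y$ is a nondecreasing map from $[0,L)$ to $[0,L]$. Let $t(\cdot)$ be its generalized inverse. Fubini's theorem gives
\[
\int G\,d\BB-\frac12\int G^2=\int_0^L\Big\{\BB(s)-\BB(t(s))-\frac12(t(s)-s)^2\Big\}ds .
\]
The smallest $t(s)\in[0,L]$ that maximizes the integrand is nondecreasing in $s$. The supremum can therefore be taken inside the integral. Take expectations, divide by $L$ and let $L\to\infty$.
\end{proof}

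\begin{lemma}\label{value}
Let $k_j=k$, and let $\xi$ be bounded with $E(\xi\mid X_j)=0$. Put $a=|r_{0j}^{(k)}|$ and $\sigma^2(x)=\omega p_j(x)E(\xi^2\mid X_j=x)$. Suppose that $\sigma$ and a measurable function $w$ are bounded away from zero and infinity. Let $H(g)=\Pn\xi g-\frac12\int wg^2$. Then
\begin{equation}\label{F}
\delta^{-2}\sup_{\cG_j}H=c_k\int_0^1\sigma^{2\gamma}w^{1-2\gamma}a^{2-2\gamma}+\oo(1).
\end{equation}
The supremum is attained up to $\oo(\delta^2)$ by some $g^*\in\cG_j$ with $\|g^*\|=\OO(\delta)$ and $\|g^*\|_\infty=o(1)$.
\end{lemma}

\begin{proof}
We keep the Poisson sample size. After changing the signs of $g$ and $\xi$ if necessary, $r_{0j}^{(k)}>0$, so $G^{(k)}(y)\ge-a(\lambda y)$. By Lemma \ref{emp}(b), $H(g)\le(CK-cK^2)\delta^2+\oo(\delta^2)$ when $\|g\|=K\delta$. Fix a large $K$. By concavity, w.o.p.\ $H(g)<0$ whenever $\|g\|\ge K\delta$. Also $\sup H=\OO(\delta^2)$.

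\emph{Lower bound.} Group the cells into blocks $J$ of $L$ consecutive cells, leaving fewer than $L$ cells over. Let $a_J$ be the infimum of $a$ on $J$. Consider the functions $g$ for which $G$ is a translate of a member of $a_J\cP_L$ on each block and is zero elsewhere. They satisfy $\|g\|_\infty\le C_L\delta$ and vanish near $0$ and $1$, so they belong to $\cG_j$ for large $n$. The supremum of $H$ over them is $\Sigma_L=\delta^2\lambda\sum_J\Gamma_J$, where, after translating $J$ to $[0,L]$,
\[
\Gamma_J=\sup_{G\in a_J\cP_L}\Big\{\int G\,d\BB_n-\frac12\int wG^2\Big\}.
\]
The $\Gamma_J$ are independent, and $0\le\Gamma_J\le C_L\sum_{i\in J}\zeta_i$. Rosenthal's inequality gives $\lambda\sum_J(\Gamma_J-E\Gamma_J)=\oo(1)$.

Let $x\in(0,1)$ be a Lebesgue point of $\sigma^2$ and $w$, and let $J$ be its block. Then $a_J\to a(x)$, and the rescaled $w$ tends to $w(x)$ in $L_1[0,L]$. By the functional central limit theorem, the increments of $\BB_n$ on $J$ converge weakly to $\sigma(x)\BB$. Since $\cP_L$ has uniformly bounded variation, $\Gamma_J$ is continuous in these three arguments, with the uniform norm on the process. By uniform integrability, $E\Gamma_J$ converges to the corresponding Brownian expectation.

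Put $l=\{\sigma/(wa)\}^{2/(2k+1)}$, evaluated at $x$. The substitution $G(y)=al^kG_1(y/l)$ shows that this expectation is $(\sigma^2/w)\Psi_k(L/l)$. Dominated convergence yields
\[
\delta^{-2}\Sigma_L=\int_0^1\sigma^{2\gamma}w^{1-2\gamma}a^{2-2\gamma}\,\frac{\Psi_k(L/l)}{L/l}\,dx+\oo(1).
\]
As $L\to\infty$, the integral tends to the limit in \eqref{F}. Since $\Sigma_L\le\sup H=\OO(\delta^2)$ with a constant free of $L$, it also follows that $c_k<\infty$.

\emph{Upper bound.} Fix $\varepsilon\in(0,1/4)$ and let $g\in\cG_j$ with $\|g\|\le K\delta$. Call a block good if $\sum_{i\in J}m_i^2\le L/\varepsilon$. The other blocks contain at most $8K^2\varepsilon/\lambda$ cells. On a good block, \eqref{local} bounds $|G|$, and also $|G'|$ if $k=2$, by $C\sqrt{L/\varepsilon}$.

Take a smooth unimodal cutoff with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[\varepsilon,1-\varepsilon]$. Let $\chi$ be its rescaled copy on each good block, and zero elsewhere. Leibniz's rule gives, on each block,
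\[
(\chi G)^{(k)}\ge-\sup_Ja-C_\varepsilon L^{-1/2}.
\]
For large $L$ and then large $n$, it follows that $(1-\varepsilon)\chi G$ lies in the translate of $a_J\cP_L$ on every block. Since $|(1-\varepsilon)\chi g|\le|g|$,
\[
H(g)\le\Sigma_L+\varepsilon|\Pn\xi g|+|\Pn\xi(1-\chi)g|\le\Sigma_L+C_K\varepsilon^{1/4}\delta^2+\oo(\delta^2).
\]
The last step is Lemma \ref{emp}(b), since $1-\chi$ vanishes on all but $C_K\varepsilon/\lambda$ cells. As $\varepsilon$ is arbitrary, \eqref{F} follows. To obtain $g^*$, let $L$ tend to infinity sufficiently slowly in the lower bound.
\end{proof}

\subsection*{Expansions of the partial likelihood}

Write $[f]=\sup_t|E_tf|$. On $\cF_K$ this is $O(\delta)$.

\begin{lemma}\label{expand}
The following hold uniformly on $\cF_K$, where each $\rho_n$ is a remainder of the form $\OO(\delta)[f]+\oo(\delta^2)$.
\begin{enumerate}
\item[(a)] $\cL_n(f)=\Pn Mf+\cL(f)+\oo(\delta^2)$, and $\cL(f)=-PA(q-f)+O([f]^2+\delta^3)$.
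\item[(b)] Uniformly over $v$ with $|v|\le C(|g_j|+\delta)$, we have $U_n(f;v)=\Pn v(M-Aq)+\rho_n$.
\item[(c)] For fixed bounded $v$, we have $U_n(f;v)=\Pn S_v-\Pn V_vq+\rho_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d\Lambda_n=d\mu_n/\Pn(Ye^{\eta_0})$. Integration by parts gives $\sup|\Lambda_n-\Lambda_0|=\OO(\epsilon_n)$. Hence, for a fixed function $a$ of bounded variation and uniformly in $v$,
\begin{equation}\label{fub}
\int a(t)E_{n,t}v\,d\mu_n=\Pn\Big[ve^{\eta_0}\int_0^Ta\,d\Lambda_0\Big]+\OO(\epsilon_n)\,\Pn|v| .
\end{equation}
We also have $\Pn|q|+\Pn|g_j|=\OO(\delta)$ and $E_{n,t}q=E_tf+\OO(\epsilon_n)$. The function $t\mapsto E_tv$ has supremum and variation at most $CP|v|$.

(a) Expand $\log(1+E_{n,t}q)$ to second order, and apply \eqref{fub} to the linear term. This gives
\[
\cL_n(f)=\Pn Mf-\Pn A(q-f)+\frac12\int(E_tf)^2d\mu+\oo(\delta^2).
\]
Similarly, $\cL(f)=-PA(q-f)+\frac12\int(E_tf)^2d\mu+O(\delta^3)$. Now use Lemma \ref{emp}(a).

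(b) Replacing the denominator $1+E_{n,t}q$ by one costs $\rho_n$. Apply \eqref{fub}, and note that $\Delta-Ae^f=M-Aq$.

(c) We have
\[
U_n(0;v)-U_n(f;v)=\int\frac{E_{n,t}\{(v-E_{n,t}v)q\}}{1+E_{n,t}q}\,d\mu_n .
\]
Replace the denominator by one and $E_{n,t}v$ by $E_tv$, and apply \eqref{fub}. The result is $\Pn V_vq+\rho_n$. Finally,
\[
U_n(0;v)=\Pn S_v-\int(E_{n,t}v-E_tv)\,d\Pn M(t).
\]
The integrand is predictable, and truncating it at $C\epsilon_n$ changes nothing w.o.p. The martingale $\Pn M(\cdot)$ has quadratic variation at most $n^{-2}\sum_iW_i^2$. By the Burkholder--Davis--Gundy inequality, the truncated integral is $O(n^{-1}\log n)$ in $L_m$ for every $m$. It is therefore $\oo(\delta^2)$.
\end{proof}

\begin{lemma}\label{rate}
There is a constant $K$ such that, w.o.p., every $f$ with $g_j\in\cG_j$, $\int g_j=0$ and $\cL_n(f)\ge\cL_n(Z^\top u)-\delta^2$ belongs to $\cF_K$.
\end{lemma}

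\begin{proof}
The function $s\mapsto\cL(sf)$ has derivative zero at $s=0$. On $[0,1]$, its second derivative is minus an integral of variances of $f$, under laws whose densities with respect to the covariate law are bounded below. With A2 this gives
\[
\cL(f)\le-c\operatorname{Var}f\le-c'\|g\|^2+C|u|^2 .
\]
By Lemmas \ref{emp}(b) and \ref{expand}(a), $\cL_n(f)\le(CK-c'K^2)\delta^2+\oo(\delta^2)$ when $\|g\|=K\delta$, while $\cL_n(Z^\top u)=\oo(\delta^2)$. Take $K$ large and use concavity along the segment from $0$ to $g$.
\end{proof}

\subsection*{Removing the divergence at the boundary}

Call $f$ a \emph{fit} if, for its value of $u$, it maximizes $\cL_n$ over all $r\in\prod_j\cR_j$ up to $n^{-2}$. Fits need not be bounded. The next lemma replaces each fit by a bounded function with almost the same likelihood and scores.

For a combined shape, monotonicity is equivalent to a sign condition on the slope at one endpoint. We call this the \emph{constrained endpoint}.

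\begin{lemma}\label{clip}
There are $D_0$ and $K$ such that the following holds w.o.p. For every fit $f$, after constants are added to the $r_j$, there is $\tilde f\in\cF_K$ with the same $u$ and with $\int\tilde g_j=0$, such that:
\begin{enumerate}
\item[(a)] the measure $\tilde r_j^{(k_j)}$ has a density in $[0,1]$ with respect to $r_j^{(k_j)}$, and $\tilde r_j=r_j$ near a constrained endpoint;
\item[(b)] $\cL_n(\tilde f)\ge\cL_n(f)-n^{-5/6}$;
\item[(c)] $|U_n(f;v)-U_n(\tilde f;v)|\le n^{-5/6}\|v\|_\infty$ for all $v$.
\end{enumerate}
\end{lemma}

Note that $n^{-5/6}=o(\delta^2)$.

\begin{proof}
We shall choose large constants $D<D'$, and we put $\vartheta=e^{-dD}\le1/8$. In this proof, $c$ and $C$ do not depend on $D$ or $D'$, while $C'$ may.

\emph{Step 1: clipping.} Consider any $r\in\prod_j\cR_j$, not necessarily a fit, such that
\begin{equation}\label{nbhd}
g_j(1/2)=0\quad\text{and}\quad|g_j|\le1\text{ on }[\vartheta,1-\vartheta],\qquad j=1,\dots,d.
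\end{equation}
A convex $r_j$ is then at least $-C$ on $[0,1]$, and a concave $r_j$ is at most $C$. Both ends of $[0,1]$ are called \emph{high} for a convex component and \emph{low} for a concave one. If $k_j=1$, the end towards which $r_j$ increases is high, and the other end is low.

If $k_j=1$, let $\tilde r_j$ be $r_j$ truncated to $[-D',D]$. If $r_j$ is convex, let $\tilde r_j$ be the greatest convex minorant of $\min(r_j,D)$. Near an end where $r_j$ exceeds $D$, this replaces $r_j$ by its supporting line that has height $D$ at the end. If $r_j$ is concave, use the least concave majorant of $\max(r_j,-D')$. Then $\tilde r_j\in\cR_j$, $-D'\le\tilde r_j\le D$, and (a) holds.

Let $x$ denote the distance from $X_j$ to a given end. Put $\varphi_\kappa=(1-x/\kappa)_+$ if $k_j=2$. If $k_j=1$, put $\varphi_\kappa=1\{x<\kappa\}$, modified at $x=\kappa$ to be right-continuous in $X_j$. Near that end,
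\[
r_j-\tilde r_j=\pm\int\varphi_\kappa\,\pi(d\kappa)
\]
for a positive measure $\pi$, with the plus sign at high ends and the minus sign at low ends. For $\kappa$ in the support of $\pi$, on the set $\{\varphi_\kappa>0\}$,
\begin{equation}\label{height}
\tilde r_j\ge D\varphi_\kappa-C\quad\text{(high end)},\qquad\tilde r_j\le-D'\varphi_\kappa+C\quad\text{(low end)}.
\end{equation}
By \eqref{nbhd}, this forces $\kappa\le2\vartheta$ when $D$ is large.

\emph{Step 2: a concave majorant of the likelihood.} Let $s_n=n^{-9/10}$. In \eqref{pl}, first delete the failure terms of all subjects within $s_n$ of a high end. Then remove from all risk sets the subjects within $s_n$ of a low end. Neither operation decreases the log likelihood. We obtain a concave function $\cL^\sharp\ge\cL_n$.

By Bernstein's inequality at dyadic values of $\kappa$, the following holds w.o.p.\ for every end and all $\kappa\in[s_n,1/2]$. The set $\{x\le\kappa\}$ has $\Pn$-mass at most $C\kappa$. Among the subjects with $x\le\kappa/2$ and all other coordinates in $[1/4,3/4]$, those with $T=\tau$ have mass at least $c\kappa$, and so do those with $\Delta=1$. In particular, $\cL^\sharp(\tilde f)\le\cL_n(\tilde f)+C's_n\log n$.

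The derivative of $\cL^\sharp$ at $\tilde f$ in the direction $v$ is $\Pn v(\Delta^\sharp-A^\sharp)$. Here $\Delta^\sharp$ indicates a retained failure term. The variable $A^\sharp$ is zero for removed subjects and is the fitted Breslow cumulative hazard for the others. By the choice of $\vartheta$, the normalized risk-set sums at $\tilde f$ lie in $[c,C]$. Therefore $A^\sharp\le Ce^{\tilde f}$ always, and $A^\sharp\ge ce^{\tilde f}$ for subjects with $T=\tau$ that are not removed.

For $\kappa>s_n$ in the support of $\pi$, \eqref{height} and the inequality $ye^{-D'y}\le1/D'$ give
\[
\Pn\varphi_\kappa(\Delta^\sharp-A^\sharp)\ 
\begin{cases}
\le(C-ce^{D/2})\kappa&\text{at a high end},\\
\ge(c-Ce^{dD}/D')\kappa&\text{at a low end}.
\end{cases}
\]
Choose $D$ so that the first coefficient is negative, and then $D'$ so that the second is positive. For $\kappa\le s_n$ the same signs hold weakly, because $\varphi_\kappa\Delta^\sharp=0$ at a high end and $\varphi_\kappa A^\sharp=0$ at a low end. The tangent inequality for $\cL^\sharp$ now gives
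\begin{equation}\label{major}
\cL_n(f)\le\cL_n(\tilde f)+C's_n\log n-\frac1{C'}\sum_{\rm ends}\int_{\kappa>s_n}\kappa\,\pi(d\kappa).
\end{equation}

\emph{Step 3: every fit satisfies \eqref{nbhd}.} Normalize a fit by $g_j(1/2)=0$. If $\max_j\sup_{[\vartheta,1-\vartheta]}|g_j|>1$, scale $g$ down until this maximum equals one. In either case, concavity gives $\cL_n(f)\ge\cL_n(Z^\top u)-n^{-2}$.

Put $D_0=2(D'+\max_j\|r_{0j}\|_\infty)$. By \eqref{major} and Lemma \ref{rate}, the centered version of $\tilde f$ belongs to $\cF_K$. Since $\tilde g_j(1/2)=0$, \eqref{core} shows that $\tilde g_j=o(1)$ on the core. By \eqref{height}, the support of $\pi$ then contains no $\kappa\ge\vartheta$. Hence $g_j=\tilde g_j=o(1)$ on $[\vartheta,1-\vartheta]$, so no scaling took place. Subtracting $\int\tilde g_j$ from both $r_j$ and $\tilde r_j$ proves everything except (c).

\emph{Step 4: the scores.} For a fit, $\cL_n(f)\ge\cL_n(\tilde f)-n^{-2}$. The sum in \eqref{major} is therefore at most $C's_n'$, where $s_n'=s_n\log n$. Let $\partial$ be the set of subjects within $s_n'$ of some end. Then $|f-\tilde f|\le C'$ outside $\partial$, and $\Pn1_{\partial^c}|f-\tilde f|\le C's_n'$.

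Let $\varpi_t$ be the share of $\partial$ in the risk-set sum at time $t$ under $f$. In $\cL_n(f)-\cL_n(\tilde f)$, the term of a failure outside $\partial$ is at most $|f-\tilde f|-\varpi_T+C's_n'$. The term of a failure in $\partial$ is at most $C'\log n$. Hence $\int\varpi_t\,d\mu_n\le C's_n'\log n$. The risk-set distributions under $f$ and $\tilde f$ differ by at most $\varpi_t+C's_n'$ in total variation. Integrating against $\mu_n$ proves (c).
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

We prove \eqref{goal}. From now on, $\hat f$ denotes a fit, with components $\hat r_j$, and $f\in\cF_K$ denotes its replacement from Lemma \ref{clip}. All estimates are uniform over fits and over $|u|\le n^{-9/20}$.

\emph{Step 1: feasible directions.} For $\psi\in C^2[0,1]$, define
\[
R_\psi g(x)=\begin{cases}-\int_0^x\psi'g,&k_j=1,\\[2pt]
\int_0^x\{(x-y)\psi''(y)-2\psi'(y)\}g(y)\,dy,&k_j=2.\end{cases}
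\]
Then $(\psi g+R_\psi g)^{(k_j)}=\psi g^{(k_j)}$. The supremum and the variation of $R_\psi g_j$ are $O(\delta)$.

Let $h\in C^{k_j}[0,1]$ be real valued. Call $\psi$ \emph{admissible for $h$} if $\psi\le h^{(k_j)}/r_{0j}^{(k_j)}$ and $\psi$ equals a negative constant $-C_0$ near both endpoints. For a combined shape, we also require $C_0|r_{0j}'|>|h'|$. Put $v=h+\psi g_j+R_\psi g_j$. This is a one-sided analogue of the direction $h\circ r_{0j}^{-1}\circ\hat r_j$ used for monotone fits by Huang (2002) and Cheng (2009). We have
\[
v^{(k_j)}=\big(h^{(k_j)}-\psi r_{0j}^{(k_j)}\big)+\psi\,(r_{0j}+g_j)^{(k_j)} .
\]
The first term has the sign required by the shape. By Lemma \ref{clip}(a), so does $(\hat r_j+tv)^{(k_j)}$ for $0\le t\le1/\|\psi\|_\infty$. At a constrained endpoint, the slope of $\hat r_j+tv$ is
\[
(1-tC_0)\hat r_j'+t\{C_0r_{0j}'+h'+O(\delta)\},
\]
which also has the required sign. Thus $\hat r_j+tv\in\cR_j$.

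The second derivative of $\cL_n$ in the direction $v$ is bounded by $\mu_n(\tau)\|v\|_\infty^2$ in absolute value. Taking $t=1/n$ gives $U_n(\hat f;v)\le C/n$. By Lemma \ref{clip}(c),
\begin{equation}\label{ineq}
U_n(f;h)\le-U_n(f;\psi g_j+R_\psi g_j)+\oo(\delta^2).
\end{equation}

\emph{Step 2: $g/\delta$ tends weakly to zero.} Apply \eqref{ineq} to $\pm h$ with a constant $\psi$, for which $R_\psi=0$. Lemmas \ref{emp} and \ref{expand}(b) give $U_n(f;g_j)=\OO(\delta^2)$, so $U_n(f;h)=\OO(\delta^2)$. Lemma \ref{expand}(c) then gives $PV_hf=\OO(\epsilon_n)$, and hence $PV_h\sum_lg_l=\oo(\delta)$.

The bilinear form
\[
PV_vv'=\int\{E_t(vv')-E_tv\,E_tv'\}\,d\mu
\]
is an inner product on the additive functions with centered components. By A1 and A2, its norm is equivalent to $\|\cdot\|$. Smooth functions are dense and $\|g\|\le K\delta$. Therefore
\begin{equation}\label{weak}
\int\varphi g_j=\oo(\delta)\qquad\text{for every }j\text{ and every fixed }\varphi\in L_2[0,1].
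\end{equation}
By a finite covering, \eqref{weak} is uniform over relatively compact sets of $\varphi$. It follows that, for bounded $\xi$ and $j\ne l$,
\begin{equation}\label{compact}
[f]=\oo(\delta),\qquad\|R_\psi g_j\|_\infty=\oo(\delta),\qquad P\xi g_jg_l=\oo(\delta^2).
\end{equation}
For the first claim, the functions $p_j(x)E\{Y(t)e^{\eta_0}\mid X_j=x\}$ are bounded and monotone in $t$, so they form a relatively compact set. For the second, the kernels of $R_\psi$ form a compact set. For the third, the bilinear form has a bounded kernel and so defines a compact operator.

We now evaluate the right side of \eqref{ineq} by Lemma \ref{expand}(b). Integration by parts gives $\Pn MR_\psi g_j=\OO(\epsilon_n\delta)$, and \eqref{compact} gives $\Pn AqR_\psi g_j=\oo(\delta^2)$. With $f_{-j}=f-g_j$,
\[
g_jq=g_j(e^{g_j}-1)+g_jf_{-j}+O\big(g_j^2|f_{-j}|+|g_j|f_{-j}^2\big).
\]
The last term has mean $O(\delta^3)$, because the density of $X$ is bounded. Using Lemma \ref{emp}(a), \eqref{ident} and \eqref{compact}, we obtain
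\begin{equation}\label{ineq2}
U_n(f;h)\le-\Pn M\psi g_j+\int\psi w_jg_j(e^{g_j}-1)+\oo(\delta^2).
\end{equation}

\emph{Step 3: cubic terms are negligible.} Let $\chi$ be smooth with values in $[0,1]$ and monotone on each half of $[0,1]$. Let it equal one near the endpoints and vanish on $[\theta/3,1-\theta/3]$. Apply \eqref{ineq2} with $h=0$ and $\psi=-\chi$. Since $g_j(e^{g_j}-1)\ge cg_j^2$, Lemma \ref{emp}(b) gives
\[
\int\chi g_j^2\le C\theta^{1/4}\delta^2+\oo(\delta^2).
\]
By \eqref{core}, $g_j=o(1)$ on the support of $1-\chi$. As $|g_j|\le D_0$ and $\theta$ is arbitrary,
\begin{equation}\label{cubic}
\int|g_j|^3=\oo(\delta^2).
\end{equation}

\emph{Step 4: the components separate.} Let $H_j(g)=\Pn Mg-\frac12\int w_jg^2$. For any member of $\cF_K$ that satisfies \eqref{weak} and \eqref{cubic}, Lemma \ref{expand}(a) and \eqref{compact} give
\begin{equation}\label{split}
\cL_n(f)=\sum_jH_j(g_j)+\oo(\delta^2).
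\end{equation}
If $k_j=k$, let $g_j^*$ be the near-maximizer of $H_j$ from Lemma \ref{value}. If $k_j>k$, let $g_j^*=0$. In the latter case, Lemma \ref{emp}(b) and concavity give $\sup_{\cG_j}H_j=\oo(\delta^2)$.

Clearly $g^*$ satisfies \eqref{cubic}. It also satisfies \eqref{weak}. To see this, take $h$ with small $C^2$ norm, so that $\pm h\in\cG_j$, and fix $s>0$. Comparing $g_j^*$ with $(1-s\delta)g_j^*\pm s\delta h$ gives
\[
s\delta\Big|\int w_jhg_j^*\Big|\le Cs^2\delta^2+\oo(\delta^2).
\]
Here $s$ is arbitrary, and the functions $w_jh$ span a dense subspace of $L_2[0,1]$.

Thus \eqref{split} holds for both $g$ and $g^*$, after enlarging $K$ if necessary. By Lemma \ref{clip}(b), $\sum_jH_j(g_j)\ge\sum_jH_j(g_j^*)-\oo(\delta^2)$. Consequently, for every $j$,
\begin{equation}\label{near}
H_j(g_j)=\sup_{\cG_j}H_j-\oo(\delta^2).
\end{equation}

\emph{Step 5: differentiating the limit.} Let $\xi$ be bounded with $E(\xi\mid X_j)=0$, and let $\psi$ be bounded. We claim that
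\begin{equation}\label{limits}
\begin{aligned}
\delta^{-2}\,\Pn\xi g_j&=\omega^\gamma\int\frac{E(M\xi\mid X_j=x)}{E(\Delta\mid X_j=x)}\,\nu_j(x)\,dx+\oo(1),\\
\delta^{-2}\int\psi w_jg_j^2&=\omega^\gamma\Big(1-\frac1{2k}\Big)\int\psi\nu_j+\oo(1).
\end{aligned}
\end{equation}
If $k_j>k$, this follows from Lemma \ref{emp}(b) and \eqref{near}.

Let $k_j=k$. For small $|t|$, let $F(t)$ be the limit in \eqref{F} for the noise $M+t\xi$ and the weight $w_j$. Evaluate the perturbed objective at $g_j$ and use \eqref{near}. This gives
\[
t\,\delta^{-2}\,\Pn\xi g_j\le F(t)-F(0)+\oo(1).
\]
Letting $t\to0$ from both sides shows that $\delta^{-2}\Pn\xi g_j=F'(0)+\oo(1)$. At $t=0$ we have $\sigma^2=\omega w_j$, so differentiating \eqref{F} gives the first line of \eqref{limits}. For the second line, keep the noise $M$, use the weight $w_j(1+t\psi)$, and note that $(2\gamma-1)/\gamma=1-1/(2k)$.

\emph{Step 6: the profile score.} Insert \eqref{cubic} and \eqref{limits} into \eqref{ineq2}, with $\xi=M\psi$. We obtain
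\[
U_n(f;h)\le-\frac{\omega^\gamma\delta^2}{2k}\int\psi\nu_j+\oo(\delta^2).
\]
Admissible functions $\psi$ approximate $h^{(k_j)}/r_{0j}^{(k_j)}$ in $L_1$, and the same argument applies to $-h$. Taking for $h$ each coordinate of $h_j$ gives
\begin{equation}\label{part1}
U_n(f;h_j)=-\frac{\omega^\gamma\delta^2}{2k}\int\frac{h_j^{(k_j)}}{r_{0j}^{(k_j)}}\,\nu_j+\oo(\delta^2).
\end{equation}

Next, Lemma \ref{expand}(c) gives $U_n(f;Z^*)=\Pn S-\Pn Vq+\oo(\delta^2)$. By Lemma \ref{emp}(a), \eqref{compact} and \eqref{cubic},
\[
\Pn V(q-f)=\frac12\sum_jPVg_j^2+\oo(\delta^2)=\oo(\delta^2),
\]
because $E(V\mid X_j)=0$. Also $\Pn VZ^\top u=Iu+\oo(\delta^2)$. Apply \eqref{limits} to the coordinates of $V$ and use \eqref{ident}. Then
\begin{equation}\label{part2}
U_n(f;Z^*)=\Pn S-Iu+\omega^\gamma\delta^2\sum_j\int b_j\nu_j+\oo(\delta^2).
\end{equation}
Put $u_n=I^{-1}\Pn S+\omega^\gamma\delta^2\cB$, which is $\OO(\epsilon_n)$. Since $Z=Z^*+\sum_jh_j$, equations \eqref{part1} and \eqref{part2} and Lemma \ref{clip}(c) give
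\[
U_n(\hat f;Z)=I(u_n-u)+\oo(\delta^2).
\]

The function $\pl$ is finite and concave on $\mathbb R^p$. For any supergradient $z$ at $\beta=\beta_0+u$ and any vector $s$,
\[
z^\top s\ge\pl(\beta+s)-\pl(\beta)\ge U_n(\hat f;Z)^\top s-C|s|^2-n^{-2}.
\]
Taking $|s|=1/n$ shows that $z=U_n(\hat f;Z)+O(1/n)$. Thus, uniformly over $|u|\le n^{-9/20}$ and over supergradients,
\begin{equation}\label{score}
\nabla\pl(\beta_0+u)=I(u_n-u)+\oo(\delta^2).
\end{equation}

Fix $\varepsilon>0$ and integrate \eqref{score} along segments from $u_n$. On the sphere $|u-u_n|=\varepsilon\delta^2$, w.o.p.,
\[
\pl(\beta_0+u)-\pl(\beta_0+u_n)\le-c\varepsilon^2\delta^4<-n^{-2}.
\]
By concavity, the same bound holds everywhere outside this sphere. Since $\beta_0+u_n\in\Theta$ w.o.p., every maximizer up to $n^{-2}$ lies inside the sphere. This proves \eqref{goal}. Theorem \ref{main} is the case $\omega=1$. \qed

\subsection*{Proof of Corollary \ref{cor}}

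The remainder in Theorem \ref{main} is bounded, because $\Theta$ and $S$ are bounded. It is therefore $o(n^{-\gamma})$ in $L_2$. Since $ES=0$, this gives (a).

For (b), the Berry--Esseen theorem applies to the linear term, with error $O(n^{-1/2})=o(n^{1/2-\gamma})$. Shift by the second-order term and expand $\Phi$.

For (c), let $\beta_0+\hat u$ maximize $\pl$. By \eqref{goal}, we may replace $u_n$ by $\hat u$ in \eqref{score}. Integration gives
\[
2n\{\pl(\beta_0+\hat u)-\pl(\beta_0)\}=nI\hat u^2+n|\hat u|\,\oo(\delta^2).
\]
The signed root is thus $\sqrt{nI}\,\hat u+\oo(n^{1/2-\gamma})$, and the argument for (b) applies.

For (d), the centered remainders are independent and have variance $o(1/n)$. Hence $\sqrt{mn}(\hat\beta_{\rm av}-\beta_0-\bias_n)\to N(0,I^{-1})$ in distribution. By (a), $\sqrt{mn}\,\bias_n\to0$ if and only if $m=o(n^{2\gamma-1})$. \qed

\subsection*{Proof of Theorem \ref{resample}}

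(a) Conditionally on $\sum_iW_i=n$, the Poisson weights are the bootstrap counts. This event is independent of the data and has probability at least $cn^{-1/2}$. So \eqref{goal} holds for $\hat\beta^*$ with $\omega=2$, under the joint law of the data and the counts. Its remainder $R_n^*$ is bounded, and therefore
\[
E^*|R_n^*|\le\varepsilon n^{-\gamma}+CP^*(|R_n^*|>\varepsilon n^{-\gamma}).
\]
Markov's inequality gives $E^*|R_n^*|=\oo(n^{-\gamma})$. Since $E^*\Pn S=n^{-1}\sum_iS_i$, subtracting the expansion in Theorem \ref{main} proves (a).

(b) We have $\bias_m^J=m\,\bias_m-(m-1)\bias_{m-1}$. By Corollary \ref{cor}(a), the sum over $n<m\le2n$ equals $(2^{1-\gamma}-1)n^{1-\gamma}\cB+o(n^{1-\gamma})$. The sum of $\bias_m$ over the same range has this leading term divided by $1-\gamma=1/(2k+1)$.

(c) For both choices,
\[
\bar\beta-\beta_0=\frac1n\sum_{i=1}^nI^{-1}S_i+2^\gamma n^{-\gamma}\cB+\oo(n^{-\gamma}).
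\]
For the bootstrap, this was shown in (a). For the halves, it is Theorem \ref{main} at sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, where rounding costs $O(1/n)$. The terms in $\cB$ cancel in $\hat\beta_c$. As $\hat\beta_c$ is bounded, the proofs of Corollary \ref{cor}(a) and (b) apply to it. \qed

\begin{thebibliography}{99}
\bibitem{bo} Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 495--500.
\bibitem{cs} Chen, Y. and Samworth, R. J. (2016). Generalized additive and index models with shape constraints. \emph{J. R. Stat. Soc. B} 78, 729--754.
\bibitem{ch} Cheng, G. (2009). Semiparametric additive isotonic regression. \emph{J. Statist. Plann. Inference} 139, 1980--1991.
\bibitem{ck} Cheng, G. and Kosorok, M. R. (2008). General frequentist properties of the posterior profile distribution. \emph{Ann. Statist.} 36, 1819--1853.
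\bibitem{ci} Chung, Y., Ivanova, A., Hudgens, M. G. and Fine, J. P. (2018). Partial likelihood estimation of isotonic proportional hazards models. \emph{Biometrika} 105, 133--148.
\bibitem{de} Deng, G., Xu, G., Wang, X., Fu, Q. and Qin, J. (2021). Active-set algorithms based statistical inference for shape-restricted generalized additive Cox regression models. arXiv:2106.15735.
\bibitem{dw} Doss, C. R. and Wellner, J. A. (2016). Global rates of convergence of the MLEs of log-concave and $s$-concave densities. \emph{Ann. Statist.} 44, 954--981.
\bibitem{dt} Durot, C. and Tocquet, A.-S. (2003). On the distance between the empirical process and its concave majorant in a monotone regression framework. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 39, 217--240.
\bibitem{h1} Huang, J. (1999). Efficient estimation of the partly linear additive Cox model. \emph{Ann. Statist.} 27, 1536--1563.
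\bibitem{h2} Huang, J. (2002). A note on estimating a partly linear model under monotonicity constraints. \emph{J. Statist. Plann. Inference} 107, 343--351.
\bibitem{jl} Janson, S., Louchard, G. and Martin-L\"of, A. (2010). The maximum of Brownian motion with parabolic drift. \emph{Electron. J. Probab.} 15, 1893--1929.
\bibitem{ko} Kosorok, M. R. (2008). Bootstrapping the Grenander estimator. \emph{IMS Collections} 1, 282--292.
\bibitem{kl} Kulikov, V. N. and Lopuha\"a, H. P. (2008). Distribution of global measures of deviation between the empirical distribution function and its concave majorant. \emph{J. Theoret. Probab.} 21, 356--377.
\bibitem{ll} Lang, J., Liu, Y. and Qin, J. (2024). Efficient estimation of partially linear additive Cox models and variance estimation under shape restrictions. arXiv:2407.06532.
\bibitem{my} Mammen, E. and Yu, K. (2007). Additive isotone regression. \emph{IMS Lecture Notes Monogr. Ser.} 55, 179--195.
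\bibitem{mw} Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28, 1083--1104.
\bibitem{qi} Qin, J., Deng, G., Ning, J., Yuan, A. and Shen, Y. (2021). Estrogen receptor expression on breast cancer patients' survival under shape-restricted Cox regression model. \emph{Ann. Appl. Stat.} 15, 1291--1307.
\bibitem{sg} Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66, 524--533.
\bibitem{sb} Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. \emph{Ann. Statist.} 38, 1953--1977.
\bibitem{vw} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
\end{thebibliography}

\end{document}
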